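\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ta}{\tilde a}
\newcommand{\mo}[1]{\langle #1\rangle}

\begin{document}

\title{Global and Asymptotically Efficient Range Localization with Unknown Distributions of Ranging and Sensor Position Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study localization from $m$ ranges when the reported sensor positions are also noisy, each sensor reports once, and neither error distribution is known. The errors are i.i.d. across sensors. Position errors are centered and independent of ranging errors, which may be biased. We show that the characteristic function of the data obeys a wave equation whose coefficients contain the object's position. One linear least squares problem of fixed size then gives a $\sqrt m$-consistent estimate. This needs four moments, characteristic functions that are nonzero almost everywhere, and a nondegenerate deployment. Given twelve moments, a closed-form second step brings the asymptotic covariance down to an explicit matrix $V$. We prove that $V$ is the exact local asymptotic minimax bound for bounded bowl-shaped losses, provided that the errors have all moments, their characteristic functions have no zeros, and the deployment meets one more condition. All the deployment conditions hold, for almost every object position, when the sensors follow a smooth positive density on a rectangle or a box. The estimator needs no initial guess and runs in $O(m\log^2m)$ operations.
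\end{abstract}

\section{Introduction}
\subsection{Background}
\IEEEPARstart{R}{ange} measurements locate an object relative to a set of sensors. When the sensors are phones, vehicles or drones, their own coordinates come from another positioning system and may be less accurate than the ranges. The ranges suffer from clock offsets and non-line-of-sight (NLOS) propagation. Neither type of error needs to be Gaussian, and their distributions change with the environment.

Such systems do supply many measurements. It is therefore natural to ask whether their number can replace both a survey of the sensors and a calibration of the noise, and what accuracy is then possible. Every new sensor brings new unknown coordinates, so this is an incidental parameter problem in the sense of Neyman and Scott~\cite{ns}. The usual theory of maximum likelihood does not apply to it.

\subsection{Related Works}
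With exact sensor positions, squared range criteria can be minimized globally~\cite{beck,larsson}. Zeng \textit{et al.}~\cite{zeng}, whose work is our starting point, removed the bias of these criteria. For Gaussian noise, they showed that a closed-form estimate and one Gauss-Newton iteration reach the Cram\'er-Rao lower bound (CRLB) as $m\to\infty$. Range differences are treated in~\cite{zengtdoa}, and unknown ranging distributions with exact sensor positions in~\cite{yin}. Sensor position errors are commonly modeled as Gaussian with known covariance, and the CRLB is then approached as the noise tends to zero~\cite{ho,ma}.

At a fixed noise level, the problem is a nonlinear errors-in-variables model. For Gaussian errors, Bickel and Ritov~\cite{br} constructed efficient estimators in the linear case, and debiased moments give consistent fits of algebraic sets~\cite{um,gs}. For unknown error distributions, Reiers{\o}l~\cite{rei} settled identifiability in the linear case. Schennach and Hu~\cite{sh} treated nonlinear regression on a scalar variable and proposed a sieve likelihood estimator. Gassiat \textit{et al.}~\cite{gll} proved general identifiability results for noise with two independent blocks. The closest result to ours is that of Capitao-Miniconi and Gassiat~\cite{cg}, who estimate the radius of a sphere under unknown noise at an almost parametric rate, by minimizing a nonconvex criterion built on characteristic functions. We know of no earlier closed-form $\sqrt m$-consistent estimator, and no attainable efficiency bound, for range localization with both distributions unknown.

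We borrow several tools. Derivatives of characteristic functions are used to separate independent errors in~\cite{bonhomme}. Increasing the number of frequencies to gain efficiency goes back to~\cite{fm}, and regularizing their covariance to~\cite{cf}. Our notion of efficiency is the local minimax one of H\'ajek~\cite{hajek} and Chamberlain~\cite{cham}.

\subsection{Contributions and Organization}
Our results are the following.
\begin{enumerate}
\item[$(i).$] Under Assumptions~\ref{as:noise}-\ref{as:geo}, an ordinary least squares problem at finitely many frequencies gives a $\sqrt m$-consistent and asymptotically normal estimate (Theorem~\ref{th:first}). The number of frequencies depends only on the dimension, and almost every choice of them works.
\item[$(ii).$] If the errors also have twelve moments, a closed-form correction gives a local asymptotic risk no larger than that of $\mathcal N(0,V)$, with $V$ defined in~\eqref{eq:V} (Theorem~\ref{th:upper}).
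\item[$(iii).$] If Assumption~\ref{as:low} holds as well, no estimator has a smaller local asymptotic risk (Theorem~\ref{th:lower}). The proof adds a small band-limited noise to the errors. This reduces the comparison with arbitrary estimators to an approximation property of the wave equation on a bounded set of frequencies.
\end{enumerate}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:ass} gives the deployment conditions. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:low} states its optimality. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

{\bf Notations:} We write $\ii=\sqrt{-1}$ and $D=-\ii\nabla$. The Fourier transform of a measure $f$ is $\phi_f(\xi)=\int e^{\ii\xi^\top u}df(u)$. The transpose $^\top$ never conjugates. A function $h$ is Hermitian if $h(-\omega)=\overline{h(\omega)}$. The Wasserstein distance of order $p$ is $\mathcal W_p$, and $C$ denotes a constant that may change from line to line.

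\section{Localization Problem with Unknown Error Distributions}\label{sec:model}
\subsection{Range and Position Measurements}
Let $n\ge2$. The object is at $x^o\in\R^n$, and the sensors are at unknown deterministic points $a_1,\ldots,a_m$. Sensor $i$ reports $z_i=(\ta_i,d_i)\in\R^{n+1}$, where
\begin{equation}\label{eq:model}
\ta_i=a_i+u_i,\qquad d_i=\|a_i-x^o\|+r_i .
\end{equation}

\begin{assumption}\label{as:noise}
The errors $u_1,r_1,u_2,r_2,\ldots$ are independent, with $u_i\sim f$, $r_i\sim g$ and $\E u_i=0$. The unknown distributions $f$ and $g$ have finite fourth moments, and $\phi_f$ and $\phi_g$ are nonzero almost everywhere.
\end{assumption}

A normalization such as $\E u_i=0$ is needed because a common shift of all reported positions cannot be detected. The mean of $g$ is unrestricted, so a common clock offset is allowed. No densities are required, and $u_i\equiv0$ is allowed. By analyticity, the last condition holds for every distribution with exponentially decaying tails.

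\subsection{Squared Range Model and Its Bias}
The closed-form estimator of~\cite{zeng} regresses $d_i^2-\|a_i\|^2$ on $-2a_i$ and a constant. Suppose that $\ta_i$ is used in place of $a_i$, and that $\E r_i=0$. Let $\bar a$ and $\Sigma_a$ be the limiting mean and covariance of the sensors, and let $\Sigma_u$ be the covariance of $f$. The normal equations show that the estimate converges to
\[
x^o+(\Sigma_a+\Sigma_u)^{-1}\left(\Sigma_u(\bar a-x^o)+\tfrac12\E[u\|u\|^2]\right).
\]
The bias depends on the unknown $f$, so it cannot simply be subtracted.

\subsection{Problems of Interest}
\textit{Can $x^o$ be estimated at the rate $1/\sqrt m$, in closed form, without knowing $f$, $g$ or any $a_i$? If so, what is the smallest asymptotic risk, and which estimator attains it?}

\section{Sensor Deployment and Asymptotic Efficiency}\label{sec:ass}
\begin{assumption}\label{as:conv}
The sensors lie in a compact set $\mathcal A$. Their empirical measure $\mu_m$ converges weakly to a measure $\mu$ supported in the interior of $\mathcal A$.
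\end{assumption}

The estimators use neither $\mathcal A$ nor $\mu$. In~\cite{zeng}, it is enough that no hyperplane carries $\mu$. Here more is needed.

\begin{example}
Let the sensors be drawn independently from a measure $\mu$ on a sphere centered at $x^o$, with mean $\bar a\ne x^o$. Let $f$ be the law of $\bar a-a$, where $a\sim\mu$. Now reflect the sensors and the object through $\bar a$, and change the sign of the position errors. The data have the same distribution, although the object has moved.
\end{example}

From now on, $a\sim\mu$ and $\rho=\|a-x^o\|$.

\begin{assumption}\label{as:geo}
(a) The support of $\rho$ is an interval $[t_-,t_+]$. There are $\nu,\epsilon_0>0$ such that $\Pr(|\rho-t|\le\epsilon)\ge\epsilon^\nu$ for all $t\in[t_-,t_+]$ and $\epsilon<\epsilon_0$.

(b) The vector $(\E[a\mid\rho],\rho)\in\R^{n+1}$ has a nonsingular covariance matrix.
\end{assumption}

Part (b) says that the centroid of the sensors at range $t$, plotted against $t$, does not stay in a hyperplane. The next assumption is used only for the lower bound.

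\begin{assumption}\label{as:low}
(a) The distributions $f$ and $g$ have moments of all orders, and $\phi_f$ and $\phi_g$ have no zeros.

(b) For every $\xi\in\R^n$, the only $(b,c)\in\C^n\times\C$ with $\E[(b^\top a+c)e^{\ii\xi^\top a}\mid\rho]=0$ almost surely is $(0,0)$.
\end{assumption}

Part (a) covers Gaussian, Laplace and gamma errors, and Gaussian errors with an exponential NLOS delay that occurs at random. It also covers Gaussian errors whose bounded variances are drawn independently for each sensor.

\begin{example}\label{ex:box}
Let $\mu$ have a $C^\infty$, strictly positive density on a closed convex polytope with at least $n+2$ vertices, each of which meets exactly $n$ edges. Rectangles and boxes are instances. Then Assumptions~\ref{as:geo} and~\ref{as:low}(b) hold for almost every $x^o$, inside or outside the polytope. This is proved in Appendix~\ref{app:ex}.
\end{example}

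\begin{example}
Let a sensor report at uniform times along a Lipschitz path on which its range increases strictly. Suppose that the points $(a,\rho)$ of the path do not lie in a hyperplane. Then $a$ is a function of $\rho$, and Assumptions~\ref{as:geo} and~\ref{as:low}(b) follow directly.
\end{example}

\begin{definition}
A loss is a bounded continuous function $\ell:\R^n\to[0,\infty)$ with convex sublevel sets that are symmetric about $0$. The local risk of an estimator $\hat x_m$ is
\[
\mathcal R_{m,\delta}(\hat x_m)=\sup\E\,\ell\big(\sqrt m(\hat x_m-x')\big).
\]
The supremum is over instances of~\eqref{eq:model} with object $x'$, sensors in $\mathcal A$ with empirical measure $\mu'_m$, and error distributions $f'$ (centered) and $g'$, such that each of
\[
\|x'-x^o\|,\quad\mathcal W_1(\mu'_m,\mu),\quad\mathcal W_{12}(f',f),\quad\mathcal W_{12}(g',g)
\]
is at most $\delta$.
\end{definition}

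A typical loss is the truncated squared error $\min(\|y\|^2,C)$.

\section{Global and Asymptotically Efficient Localization}\label{sec:est}
\subsection{A Wave Equation for the Measurements}
A \emph{model law} is the distribution of $(a+u,\|a-x\|+r)$, where $a,u,r$ are independent, $a$ is bounded, $\E u=0$, and the errors have four moments. We call $x$ its object. Let $P^o$ be the model law given by $(x^o,\mu,f,g)$, and let $\hat P_m$ be the empirical measure of the $z_i$.

For a measure $P$ on $\R^{n+1}$ and a frequency $\omega=(\xi,s)\in\R^n\times\R$, write
\[
\mo{h}=\int h(z)e^{\ii\omega^\top z}\,dP(z).
\]
The characteristic function of $P^o$ factors as $M=\Theta F$, where
\[
\Theta=e^{\ii\xi^\top x^o}\phi_f(\xi)\phi_g(s),\qquad
F=\E\,e^{\ii\xi^\top(a-x^o)+\ii s\rho}.
\]
Put $\Box=D_s^2-\sum_{l=1}^nD_{\xi_l}^2$. The identity $\rho^2=\|a-x^o\|^2$ gives $\Box F=0$, that is,
\begin{equation}\label{eq:wave}
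\Theta\,\Box(M/\Theta)=0
\end{equation}
wherever $\Theta\ne0$. The logarithmic derivatives of $\Theta$ are
\[
b(\xi)=x^o+\frac{D\phi_f(\xi)}{\phi_f(\xi)},\qquad\beta(s)=\frac{D\phi_g(s)}{\phi_g(s)} .
\]
In terms of them, \eqref{eq:wave} reads
\begin{equation}\label{eq:lin}
\mo{d^2-\|\ta\|^2}=-2b(\xi)^\top\mo{\ta}+2\beta(s)\mo{d}+(c(\xi)+\gamma(s))\mo{1},
\end{equation}
where
\begin{equation}\label{eq:con}
c=b^\top b-\sum_lD_lb_l,\quad\gamma=D\beta-\beta^2,\quad D_jb_l=D_lb_j .
\end{equation}
Since $\E u=0$, we have $b(0)=x^o$.

Equation~\eqref{eq:lin} is linear in its coefficients, and each coefficient depends on $\xi$ alone or on $s$ alone. On a large enough product grid, there are thus more equations than unknowns. In the spirit of~\cite{zeng}, the first step ignores the constraints~\eqref{eq:con}. The second step makes use of them, and of the remaining frequencies.

\subsection{Global and Consistent Localization}
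Fix $\xi_0=0$, points $\xi_1,\ldots,\xi_{2n+2}\in\R^n$, and $s_1,\ldots,s_{3n+2}\in\R$. Write~\eqref{eq:lin} at all pairs $(\xi_p,s_q)$. Treat $b(\xi_p),c(\xi_p),\beta(s_q),\gamma(s_q)$ as free complex unknowns. A constant can be moved from $\gamma$ to $c$, so we set $\gamma(s_1)=0$. The result is a linear system $A(P)y=v(P)$, and we solve
\begin{equation}\label{eq:ls}
\hbox{(\textbf{Wave-Lin}):}\quad\mathop{\rm minimize}_y\ \|A(P)y-v(P)\|^2 .
\end{equation}
Let $X(P)$ be the real part of the block $b(\xi_0)$ of the solution. The Wave-Lin estimator is $\hat x^{\rm L}_m=X(\hat P_m)$. The matrix $A$ is $56\times36$ for $n=2$ and $99\times57$ for $n=3$. If $A(\hat P_m)$ is rank deficient, the estimators may be defined arbitrarily.

\begin{lemma}\label{le:rank}
Under Assumptions~\ref{as:noise}-\ref{as:geo}, $A(P^o)$ has full column rank for Lebesgue almost every grid.
\end{lemma}

The proof is in Appendix~\ref{app:rank}. \emph{We fix such a grid for the rest of the paper.} A grid drawn from any density qualifies with probability one.

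The influence function of a functional $T$ at $P$ is
\[
\dot T_P(z)=\frac{d}{dt}T\big(P+t(\delta_z-P)\big)\Big|_{t=0},
\]
where $\delta_z$ is the unit mass at $z$. Put $\psi=\dot X_{P^o}$.

\begin{theorem}[Consistency and asymptotic normality]\label{th:first}
Under Assumptions~\ref{as:noise}-\ref{as:geo},
\[
\sqrt m(\hat x^{\rm L}_m-x^o)\to\mathcal N\big(0,\E_{P^o}[\psi\psi^\top]\big)
\]
in distribution.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{The Efficient Second Step}
We first extend the solution of~\eqref{eq:ls} to other frequencies. For $\xi\in\R^n$, keep the fitted values of $\beta(s_q)$ and $\gamma(s_q)$, and solve the equations~\eqref{eq:lin} at the points $(\xi,s_q)$ for $(b,c)$ by least squares. Call the first block of the solution $b_P(\xi)$, and call the determinant of the normal equations $G_1(\xi)$. In the same way, the equations at the points $(\xi_p,s)$ define $\beta_P(s)$ and $G_2(s)$. A joint minimizer also minimizes over each block, so
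\begin{equation}\label{eq:b0}
X(P)=\operatorname{Re}b_P(0).
\end{equation}

Substitute $b_P$ and $\beta_P$ into~\eqref{eq:lin}, with $c$ and $\gamma$ now computed from~\eqref{eq:con}. Let $R_P(\omega)$ be the left side minus the right side. Define $Z_\omega(P)$ as the vector of real and imaginary parts of
\[
\big(G_1(\xi)G_2(s)\big)^3\Big(R_P(\omega),\ \big(D_jb_{P,l}-D_lb_{P,j}\big)(\xi),\ j<l\Big).
\]
No numerical differentiation is involved, because $D_\xi\mo h=\mo{\ta h}$ and $D_s\mo h=\mo{dh}$. All denominators divide $G_1^2G_2^2$. Hence $Z_\omega$ is a polynomial in the real and imaginary parts of the solution of~\eqref{eq:ls} and of finitely many moments $\mo{z^\alpha}$ with $|\alpha|\le3$. This polynomial is the same for all $\omega$, and it vanishes when $G_1G_2=0$.

\begin{lemma}\label{le:exact}
Let $P$ be a model law with object $x$, such that $A(P)$ has full column rank. Then $X(P)=x$ and $Z_\omega(P)=0$ for all $\omega$. Moreover, the influence functions of $X$ and $Z_\omega$ at $P$ have mean zero under the law $P_a$ of a report from any fixed sensor position $a$.
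\end{lemma}
\begin{proof}
If $\phi_f(\xi_p)=0$ or $\phi_g(s_q)=0$, then $\mo1$ vanishes on a whole line of the grid, and $A(P)$ has a null vector. So~\eqref{eq:lin} holds on the grid, and~\eqref{eq:ls} returns the true coefficients, up to the constant moved from $\gamma$ to $c$. In particular $X(P)=x$. Similarly, $G_1(\xi)G_2(s)\neq0$ implies $\phi_f(\xi)\phi_g(s)\ne0$. Then $b_P=b$ and $\beta_P=\beta$ nearby, so $Z_\omega(P)=0$. Finally, $P+t(P_a-P)$ is a model law with the same object for $0\le t\le1$. Differentiating at $t=0$ gives the last claim.
\end{proof}

Each $Z_\omega(\hat P_m)$ therefore estimates zero. The second step removes the part of the first-step error that these statistics predict. Fix a dense sequence $(\omega_j)$ in $\R^{n+1}$ and integers $k_m\to\infty$, and let $Z=(2^{-j}Z_{\omega_j})_{j\le k_m}$. With $\hat\psi_i=\dot X_{\hat P_m}(z_i)$ and $\hat\zeta_i=\dot Z_{\hat P_m}(z_i)$, put
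\[
\hat S=\frac1m\sum_{i=1}^m\hat\psi_i\hat\zeta_i^\top,\qquad
\hat\Omega=\frac1m\sum_{i=1}^m\hat\zeta_i\hat\zeta_i^\top .
\]
The \textbf{Wave-Eff} estimator is
\begin{equation}\label{eq:eff}
\hat x^{\rm E}_m=\hat x^{\rm L}_m-\hat S\big(\hat\Omega+m^{-1/4}I\big)^{-1}Z(\hat P_m).
\end{equation}
For fixed $n$, it takes $O(mk_m^2+k_m^3)$ arithmetic and trigonometric operations. This is $O(m\log^2m)$ for $k_m=\lceil\log m\rceil$.

Let $\mathcal Z\subset L^2(P^o)$ be the closed span of the components of the influence functions of all $Z_{\omega_j}$ at $P^o$. Let $\Pi$ be the orthogonal projection onto $\mathcal Z$, applied componentwise. Define
\begin{equation}\label{eq:V}
\psi^*=\psi-\Pi\psi,\qquad V=\E_{P^o}[\psi^*\psi^{*\top}].
\end{equation}
Thus $V$ is the decreasing limit of the residual covariances of finite linear regressions.

\begin{theorem}[Risk of the two-step estimator]\label{th:upper}
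Let Assumptions~\ref{as:noise}-\ref{as:geo} hold, and let $f$ and $g$ have finite twelfth moments. Then, for every loss $\ell$,
\[
\lim_{\delta\to0}\limsup_{m\to\infty}\mathcal R_{m,\delta}(\hat x^{\rm E}_m)\le\E\,\ell(\mathcal N(0,V)).
\]
If the sensors are drawn i.i.d. from $\mu$, independently of the errors, then $\sqrt m(\hat x^{\rm E}_m-x^o)\to\mathcal N(0,V)$ in distribution.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{Lower Bound and Discussions}\label{sec:low}
The matrix $V$ was built from one family of statistics. The next theorem compares it with every measurable function of the data.

\begin{theorem}[Asymptotic efficiency]\label{th:lower}
Under Assumptions~\ref{as:noise}-\ref{as:low}, for every sequence of estimators $\hat x_m$, every loss $\ell$ and every $\delta>0$,
\[
\liminf_{m\to\infty}\mathcal R_{m,\delta}(\hat x_m)\ge\E\,\ell(\mathcal N(0,V)).
\]
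Consequently, Wave-Eff is locally asymptotically minimax.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Under these assumptions, Theorems~\ref{th:upper} and~\ref{th:lower} also show that $V$ depends neither on the grid nor on the sequence $(\omega_j)$.

\begin{remark}
The neighborhood is fixed before $m\to\infty$ and shrinks afterwards, as in~\cite{hajek,cham}. The proof uses this order, since it moves to slightly smoothed error distributions. We do not claim a convolution theorem at the single pair $(f,g)$.
\end{remark}

\begin{remark}
Assumption~\ref{as:geo} is a sufficient condition, and we do not claim that it is necessary. Part (a) excludes finitely many sensor sites. Part (b) excludes deployments that are mirror symmetric about a hyperplane through the object, such as the uniform distribution on a disc. All the results are asymptotic, and the weights in~\eqref{eq:eff} have not been tuned for finite samples.
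\end{remark}

\section{Conclusions}\label{sec:con}
For nondegenerate deployments and independent errors satisfying Assumption~\ref{as:noise}, range localization keeps the rate $1/\sqrt m$ without surveyed sensors and without a parametric noise model. It also keeps a closed-form solution. Under the additional conditions of Assumption~\ref{as:low}, we determined the exact local asymptotic minimax risk and attained it with a second closed-form step. Symmetric deployments, range-dependent noise and finite-sample behavior remain open.

\appendices

\section{Proof of Lemma~\ref{le:rank}}\label{app:rank}
For almost every grid, $\Theta\ne0$ at the grid points. Divide the homogeneous version of~\eqref{eq:lin} by $\Theta$. Rescale $b$ and $\beta$, and absorb the logarithmic derivatives of $\Theta$ into $c$ and $\gamma$. The equation becomes
\begin{equation}\label{eq:hom}
b(\xi)^\top\nabla_\xi F+\beta(s)\partial_sF+(c(\xi)+\gamma(s))F=0 .
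\end{equation}
Call a solution \emph{trivial} if $b=0$, $\beta=0$, and $c=-\gamma$ is constant. We must show that all solutions on the grid are trivial.

The function $F$ is entire. We use two independence properties.
\begin{itemize}
\item[(I1)] The $n+2$ functions $F,\nabla_\xi F,\partial_sF$ of $s$, taken at $\xi=0$, are linearly independent. By uniqueness of Fourier transforms, this is Assumption~\ref{as:geo}(b).
\item[(I2)] For every $s\in\C$, the functions $F$ and $\partial_sF$ of $\xi$ are linearly independent on every open subset of $\R^n$. Up to a common factor, they are the transforms of $e^{\ii s\rho}\mu$ and $\ii\rho e^{\ii s\rho}\mu$, and $\rho$ is not constant.
\end{itemize}

We also use Krein's theorem~\cite[Ch.~6]{rr}. Suppose that a nonzero entire function $h$ is a quotient of bounded holomorphic functions in each of the half-planes $\operatorname{Re}w>0$ and $\operatorname{Re}w<0$. Then $h$ has exponential type, and its type is the larger of the two numbers $\limsup_{w\to\pm\infty}|w|^{-1}\log|h(w)|$, with $w$ real.

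\begin{lemma}\label{le:rigid}
Let $b,c$ be holomorphic near $0\in\C^n$, and let $\beta,\gamma$ be meromorphic on $\C$. If they satisfy~\eqref{eq:hom}, the solution is trivial.
\end{lemma}
\begin{proof}
Given $s_0\in\C$, use (I2) to choose two points $\xi$ near $0$ at which~\eqref{eq:hom} forms an invertible system for $(\beta,\gamma)$ near $s_0$. It follows that $\beta$ and $\gamma$ are entire.

Put $\Lambda(w)=\E e^{w\rho}$, $\beta_*(w)=\ii\beta(-\ii w)$ and $\gamma_*(w)=\gamma(-\ii w)$. Evaluate~\eqref{eq:hom}, and its Laplacian in $\xi$, at $\xi=0$. Since $\|a-x^o\|^2=\rho^2$, we obtain
\begin{equation}\label{eq:two}
\beta_*\Lambda'+\gamma_*\Lambda=H_0,\qquad\beta_*\Lambda'''+\gamma_*\Lambda''=H_1 .
\end{equation}
Here $H_j(w)=\E[h_j(a)e^{w\rho}]$ for some polynomials $h_j$. By Cramer's rule, $\beta_*$ and $\gamma_*$ are quotients with denominator $N=\Lambda\Lambda'''-\Lambda'\Lambda''$. On the real axis, their numerators are at most $C\Lambda^2$ in modulus.

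For real $w$, let $\rho_1,\rho_2$ be independent, with the law of $\rho$ reweighted by $e^{w\rho}/\Lambda(w)$. Then
\[
\frac{N}{\Lambda^2}=\tfrac12\E\big[(\rho_1-\rho_2)^2(\rho_1+\rho_2)\big]\ge\tfrac12\E|\rho_1-\rho_2|^3 .
\]
For large $w>0$, take the intervals of radius $1/w$ around $t_+$ and $t_+-3/w$. They are at distance $1/w$. By Assumption~\ref{as:geo}(a), each has reweighted probability at least $e^{-4}w^{-\nu}$. Hence $N/\Lambda^2\ge e^{-8}|w|^{-2\nu-3}$. The same bound holds as $w\to-\infty$, using $t_-$. So $\beta_*$ and $\gamma_*$ grow at most polynomially on $\R$.

The numerators and $N$ are Laplace transforms of complex measures on $[0,2t_+]$. They are bounded for $\operatorname{Re}w<0$, and they are bounded for $\operatorname{Re}w>0$ after multiplication by $e^{-2t_+w}$. By Krein's theorem, $\beta_*$ and $\gamma_*$ have exponential type zero. A function of type zero with polynomial growth on a line is a polynomial, by the Phragm\'en-Lindel\"of principle.

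The first equation in~\eqref{eq:two} shows that $\gamma_*+\beta_*\Lambda'/\Lambda$ is bounded on $\R$. Also, $\Lambda'/\Lambda\to t_\pm$ as $w\to\pm\infty$. If $\beta_*$ were not constant, the rational function $\gamma_*/\beta_*$ would have the distinct finite limits $-t_+$ and $-t_-$ at infinity, which is impossible. So $\beta_*$ is constant. Then $\gamma_*$ is bounded, hence constant.

Now~\eqref{eq:hom} at $\xi=0$ and (I1) give $\beta=0$. The functions $F,\nabla_\xi F$ of $s$ remain independent for $\xi$ near $0$. Therefore $b=0$ and $c=-\gamma$.
\end{proof}

It remains to pass to a finite grid. Define
\begin{align*}
J_1(\xi)&=\det\big[(F,\nabla_\xi F^\top)(\xi,s_q)\big]_{q=1}^{n+1},\\
J_2(s)&=\det\big[(F,\partial_sF)(\xi_p,s)\big]_{p=0}^{1}.
\end{align*}
By (I1), (I2) and analyticity, all $J_1(\xi_p)$, including $J_1(0)$, and all $J_2(s_q)$ are nonzero for almost every grid.

Let $\mathcal K_j$ be the solution space of~\eqref{eq:hom} on the grid
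\[
\{\xi_0,\ldots,\xi_{j+1}\}\times\{s_1,\ldots,s_{n+1+j}\}.
\]
By analyticity, its dimension has the same value $n_j\ge1$ for almost every grid. We have $n_0=2n+2$, since the values of $(\beta,\gamma)$ can be chosen freely and determine those of $(b,c)$. The restriction map $\mathcal K_{j+1}\to\mathcal K_j$ is injective, since $J_1$ and $J_2$ are nonzero at the new points. Hence $n_j$ is nonincreasing, and $n_{j+1}=n_j$ for some $j\le2n+1$.

Fix this $j$. By Fubini's theorem, for almost every grid, each element of $\mathcal K_j$ extends to the grid enlarged by $\xi$ and $s$, for almost every $(\xi,s)$. By Cramer's rule, the new values $(b,c)$ are entire functions of $\xi$ divided by $J_1(\xi)$. Likewise, the new values $(\beta,\gamma)$ are entire functions of $s$ divided by $J_2(s)$. These formulas reproduce the original values at the grid points. They satisfy~\eqref{eq:hom} for almost all real $(\xi,s)$, hence identically. Lemma~\ref{le:rigid} shows that the element is trivial. Thus $n_j=1$, and so $n_{2n+1}=1$, as required. \hfill$\square$

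\section{Proofs of Theorems~\ref{th:first} and~\ref{th:upper}}\label{app:upper}
Let $P_m$ be the average of the laws of $z_1,\ldots,z_m$. It is a model law, and the moments of $\hat P_m$ are unbiased for those of $P_m$. Put $\psi_m=\dot X_{P_m}$ and $\zeta_m=\dot Z_{P_m}$.

\emph{Proof of Theorem~\ref{th:first}.} The functional $X$ depends on finitely many moments of degree at most two. By Lemma~\ref{le:rank}, it is smooth near their values at $P^o$. These moments of $P_m$ converge to those of $P^o$, and those of $\hat P_m$ have variance $O(1/m)$. Taylor's formula and Lemma~\ref{le:exact} give
\[
\hat x^{\rm L}_m-x^o=\frac1m\sum_i\psi_m(z_i)+O_p(1/m).
\]
The summands are independent, and each has mean zero by Lemma~\ref{le:exact}. They are bounded by $C(1+\|u_i\|^2+r_i^2)$. Their average covariance is $\E_{P_m}[\psi_m\psi_m^\top]$, which converges to $\E_{P^o}[\psi\psi^\top]$. Lindeberg's theorem completes the proof. \hfill$\square$

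\emph{Proof of Theorem~\ref{th:upper}.} It suffices to bound the risk along any sequence of instances whose four distances from $(x^o,\mu,f,g)$ tend to zero. Let $x_m$ be their objects. Then $P_m\to P^o$ weakly, with bounded twelfth moments.

Let $y_j$ be the vector of all moments on which $Z_{\omega_j}$ depends, including those on the grid. Put $\Delta_j=\|y_j(\hat P_m)-y_j(P_m)\|$. Then $\E\Delta_j^2\le C/m$, uniformly in $j$. With probability tending to one, the empirical grid moments lie in a small fixed ball around those of $P^o$, and $\int\|z\|^3d\hat P_m\le C$. On this event, the first two derivatives of $X$ and of $Z_{\omega_j}$ with respect to the moments are bounded between $P_m$ and $\hat P_m$, uniformly in $j$. Summing Taylor's formula with the weights $2^{-j}$ gives
\begin{equation}\label{eq:exp}
\begin{bmatrix}\hat x^{\rm L}_m-x_m\\Z(\hat P_m)\end{bmatrix}
=\frac1m\sum_i\begin{bmatrix}\psi_m(z_i)\\\zeta_m(z_i)\end{bmatrix}+O_p(1/m)
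\end{equation}
in Euclidean norm, whatever the value of $k_m$. The same bounds give
\begin{align*}
\|\psi_m(z)\|+\|\zeta_m(z)\|&\le C(1+\|z\|^3),\\
\|\hat\psi_i-\psi_m(z_i)\|+\|\hat\zeta_i-\zeta_m(z_i)\|&\le C(1+\|z_i\|^3)\Delta,
\end{align*}
where $\Delta=\sum_j2^{-j}\Delta_j=O_p(m^{-1/2})$. The summands in~\eqref{eq:exp} have mean zero, so $\|Z(\hat P_m)\|=O_p(m^{-1/2})$.

Let $S=\E_{P_m}[\psi_m\zeta_m^\top]$ and $\Omega=\E_{P_m}[\zeta_m\zeta_m^\top]$. By the twelfth-moment bound and Chebyshev's inequality, $\hat S-S$ and $\hat\Omega-\Omega$ are $O_p(m^{-1/2})$ in Frobenius norm. Put $\lambda=m^{-1/4}$, $K=S(\Omega+\lambda I)^{-1}$ and $\hat K=\hat S(\hat\Omega+\lambda I)^{-1}$. For $h\in\R^n$, the vector $\alpha=K^\top h$ minimizes
\begin{equation}\label{eq:ridge}
\E_{P_m}(h^\top\psi_m-\alpha^\top\zeta_m)^2+\lambda\|\alpha\|^2 .
\end{equation}
Comparison with $\alpha=0$ gives $\|K\|\le C\lambda^{-1/2}$. Hence
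\[
\hat K-K=\big(\hat S-S+K(\Omega-\hat\Omega)\big)(\hat\Omega+\lambda I)^{-1}=O_p(m^{-1/8}).
\]
Together with~\eqref{eq:exp}, this yields
\[
\sqrt m(\hat x^{\rm E}_m-x_m)=\frac1{\sqrt m}\sum_i(\psi_m-K\zeta_m)(z_i)+o_p(1).
\]
The third absolute moments of the normalized summands add up to $O(\lambda^{-3/2}m^{-1/2})=o(1)$.

Let $V_m$ be the covariance of the normalized sum. Then $h^\top V_mh$ is at most the value of~\eqref{eq:ridge} at any $\alpha$. For a fixed $\alpha$ with finitely many nonzero entries, this value converges to the corresponding squared distance in $L^2(P^o)$. Taking the infimum over such $\alpha$ gives $\limsup h^\top V_mh\le h^\top Vh$.

Every subsequence therefore has a further subsequence along which $V_m\to V'\preceq V$. By Lyapunov's theorem, the normalized error converges along it to $\mathcal N(0,V')$. Anderson's lemma~\cite[Lemma~8.5]{vdv} gives $\E\ell(\mathcal N(0,V'))\le\E\ell(\mathcal N(0,V))$, which proves the risk bound.

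For i.i.d. sensors, the same argument applies with $P_m=P^o$. The components of $K\zeta_m$ then lie in $\mathcal Z$. So $V_m\succeq V$, and $V_m\to V$. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We look for a parametric family of model laws in which the object moves with Jacobian $V$, while the Fisher information exceeds $V$ by an arbitrarily small amount. The natural candidate for its score is $\psi^*$. For $l=1,\ldots,n$, let
\[
\Gamma_l(\omega)=\E_{P^o}\big[\psi^*_l(z)e^{\ii\omega^\top z}\big].
\]
By Assumption~\ref{as:low}(a), the functions $\Gamma_l$, $M$ and $\Theta$ are $C^\infty$, and $\Theta$ has no zeros.

\begin{lemma}\label{le:dec}
There are Hermitian $C^\infty$ functions $k_l(\xi)$, $h_l(s)$ and $U_l(\xi,s)$, all vanishing at the origin, such that
\begin{equation}\label{eq:dec}
\Gamma_l=(k_l+h_l)M+\Theta U_l,\qquad\Box U_l=0,
\end{equation}
and $Dk_l(0)$ is the $l$-th column of $V$.
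\end{lemma}
\begin{proof}
In this proof, a prime denotes the derivative at $t=0$ along the signed measures $(1+t\psi^*_l)P^o$. Since $\psi_l^*$ has mean zero, a smooth function $T$ of moments satisfies $T'=\E_{P^o}[\dot T_{P^o}\psi^*_l]$. By~\eqref{eq:V}, $X'$ is the $l$-th column of $V$, and $Z'_{\omega_j}=0$ for all $j$. By continuity, $Z'_\omega=0$ for all $\omega$.

Let $\mathcal G_1=\{G_1\ne0\}$ and $\mathcal G_2=\{G_2\ne0\}$, computed at $P^o$. These sets are nonempty, because $A(P^o)$ has full column rank. The ranks that define them are unchanged when $M$ is replaced by the analytic function $F$. So both sets are open and dense.

On $\mathcal G_1\times\mathcal G_2$, the residual $R_P$ and the differences $D_jb_{P,j'}-D_{j'}b_{P,j}$ vanish at $P^o$. Hence $Z'_\omega=0$ implies that $R'=0$ and that $b'$ is curl free there. The equation $R'=0$ has the form
\begin{equation}\label{eq:lind}
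-2b'(\xi)^\top D_\xi M+2\beta'(s)D_sM+(c'(\xi)+\gamma'(s))M=\Theta\,\Box(\Gamma_l/\Theta),
\end{equation}
where $c'$ and $\gamma'$ are obtained by linearizing~\eqref{eq:con}. The right side is smooth on all of $\R^{n+1}$.

Given any real $s_*$, (I2) provides two points of $\mathcal G_1$ at which~\eqref{eq:lind} forms an invertible system for $(\beta',\gamma')$ near $s_*$. Given any $\xi_*\in\R^n$, Assumption~\ref{as:low}(b) provides $n+1$ points of $\mathcal G_2$ at which it forms an invertible system for $(b',c')$ near $\xi_*$. So the four functions extend smoothly to all frequencies. By density, the identities above hold everywhere.

Since $b'$ is curl free on $\R^n$, there are smooth $k,h$ with $Dk=b'$, $Dh=\beta'$ and $k(0)=h(0)=0$. The logarithmic derivatives of $\Theta_t=\Theta e^{t(k+h)}$ are $b+tb'$ and $\beta+t\beta'$. Thus $R'=0$ says that
\[
\frac{d}{dt}\Big|_{t=0}\Theta_t\,\Box\frac{M+t\Gamma_l}{\Theta_t}=0 .
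\]
By~\eqref{eq:wave}, this means that $U=(\Gamma_l-(k+h)M)/\Theta$ satisfies $\Box U=0$. Also, $U(0)=0$.

The functions $\Gamma_l,M,\Theta$ are Hermitian. We may therefore replace $k,h,U$ by their Hermitian parts $k_l,h_l,U_l$. Then $Dk_l(0)=\operatorname{Re}b'(0)=X'$ by~\eqref{eq:b0}.
\end{proof}

In~\eqref{eq:dec}, $k_l$ and $h_l$ will perturb the error distributions. The next lemma shows that $U_l$ comes, approximately, from a perturbation of the deployment.

\begin{lemma}\label{le:runge}
Each $U_l$ is a limit, with all derivatives and uniformly on compact sets, of functions
\[
F_\sigma(\xi,s)=\int e^{\ii\xi^\top(a-x^o)+\ii s\|a-x^o\|}\,d\sigma(a).
\]
Here $\sigma$ is a real signed measure of total mass zero, with finitely many atoms, all in the interior of $\mathcal A$.
\end{lemma}
\begin{proof}
Let $T$ be a compactly supported distribution that annihilates the exponentials in the integrand, for all interior points $a$. The entire function $\tilde T(v)=T(e^{\ii\omega^\top v})$ vanishes on an open piece of the real cone $q(v)=0$, where $q=v_{n+1}^2-\sum_{j\le n}v_j^2$. For $n\ge2$, the complex cone without its vertex is a connected manifold on which $\nabla q\ne0$. So $\tilde T$ vanishes on it, and $\tilde T/q$ is entire by Hartogs' theorem.

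By Malgrange's division theorem~\cite[Theorem~7.3.2]{hor}, the equation $\Box T_1=T$ has a compactly supported solution whenever $\tilde T/q$ is entire. Hence $T(U_l)=T_1(\Box U_l)=0$. The Hahn-Banach theorem now gives approximations with complex weights. Taking Hermitian parts makes the weights real. Their sums tend to $U_l(0)=0$, and can be made zero by adjusting the weight of one fixed atom.
\end{proof}

\emph{Band-limited smoothing.} Choose an even Schwartz probability density on $\R$ whose Fourier transform has compact support. Choose also the density proportional to $(1+y^2)^{-7}$. Shrink both by a small scale factor, and take products over the coordinates. We call the results $\chi$ and $w$, respectively, on each of $\R^n$, $\R$ and $\R^{n+1}$. Put $\kappa=\chi*w$. Fix the scale so that $f*\kappa$ and $g*\kappa$ are within $\delta/2$ of $f$ and $g$ in $\mathcal W_{12}$.

With $L=14(n+1)$, the ratio $w(z-y)/w(z)$ and its inverse are at most $C(1+\|y\|)^L$. So the convolution of any probability measure with $w$ is at least a positive multiple of $w$. Also, every signed measure $\tau$ satisfies
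\begin{equation}\label{eq:peetre}
|\tau*w|\le Cw\int(1+\|y\|)^L\,d|\tau|(y).
\end{equation}

Let $f_l$ and $g_l$ be the real functions with Fourier transforms $k_l\phi_f\phi_\kappa$ and $h_l\phi_g\phi_\kappa$. Since $\phi_\chi$ is smooth with compact support, each is a Schwartz function convolved with $w$. They are therefore $O(w)$. Both have integral zero, and $\int uf_l(u)\,du=Dk_l(0)$.

\emph{A parametric family.} Take measures $\sigma_l$ from Lemma~\ref{le:runge}. Let $\pi$ be the uniform distribution on a finite set of interior points of $\mathcal A$ that contains all their atoms. For $0<\vartheta<1/2$ and small $t\in\R^n$, the following are probability measures:
\begin{gather*}
\mu^t=(1-\vartheta)\mu+\vartheta\pi+\textstyle\sum_lt_l\sigma_l,\\
f^t=f*\kappa+\textstyle\sum_lt_lf_l,\qquad g^t=g*\kappa+\textstyle\sum_lt_lg_l .
\end{gather*}
Let $p_t$ be the density of $(a+u,\|a-x^o\|+r)$ when $a,u,r$ are independent with these laws. The mean of $f^t$ is $Vt$. Hence $p_t$ is a model law with object $x^o+Vt$, sensor position $a+Vt$, and centered position error $u-Vt$.

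By~\eqref{eq:peetre}, $p_t/p_0$ is a polynomial in $t$ with bounded coefficients. In particular, the family is differentiable in quadratic mean at $t=0$.

\emph{Its Fisher information.} First evaluate the formulas for $p_0$ and $\partial_{t_l}p_0$ at $\vartheta=0$. Then $p_0=P^o*\kappa$. By~\eqref{eq:dec}, the Fourier transform of $\partial_{t_l}p_0$ is
\[
\phi_\kappa\big((k_l+h_l)M+\Theta F_{\sigma_l}\big)=\phi_\kappa\Gamma_l+\phi_w\phi_\chi\Theta(F_{\sigma_l}-U_l).
\]
The first term is the transform of $(\psi^*_lP^o)*\kappa$. Its contribution to the score is $\E[\psi^*_l(z)\mid z+e]$, where $z\sim P^o$ and $e\sim\kappa$ are independent. By Jensen's inequality, the vector of these contributions has covariance at most $V$.

For the second term, Lemma~\ref{le:runge} makes $\phi_\chi\Theta(F_{\sigma_l}-U_l)$ as small as we wish in the Schwartz space, because $\phi_\chi$ has compact support. By~\eqref{eq:peetre}, its contribution to the score is then uniformly small.

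Once the $\sigma_l$ are fixed, taking $\vartheta>0$ changes $p_0$ and $\partial_{t_l}p_0$ by at most $C\vartheta w$. It follows that, for any $\eta>0$, we can choose the $\sigma_l$ and then $\vartheta$ so that the Fisher information is at most $V+\eta I$. Append to each report an independent Gaussian observation with mean linear in $t$, chosen so that the total information equals $V+\eta I$. An estimator is free to ignore these observations.

\emph{The risk.} We apply the H\'ajek-Le Cam theorem~\cite[Theorem~8.11]{vdv}. It concerns i.i.d. samples from a family that is differentiable in quadratic mean at $0$, with nonsingular information $J$. For estimating $Vt$, it bounds the limit inferior of the maximal risk over $\|t\|\le B/\sqrt m$ from below, as $B\to\infty$, by $\E\ell(\mathcal N(0,VJ^{-1}V))$. Here $J=V+\eta I$.

In this family, the sensors are random. Choose $\vartheta$ so small that also $\mathcal W_1(\mu^0,\mu)<\delta/2$. For large $m$ and $\|t\|\le B/\sqrt m$, the object and the error distributions lie in the $\delta$-neighborhood, and the sensors lie in $\mathcal A$. Their empirical measure is within $\delta$ of $\mu$ with probability tending to one, uniformly in $t$. Since $\ell$ is bounded, conditioning on the sensors shows that the risk under $p_t$ is at most $\mathcal R_{m,\delta}(\hat x_m)+o(1)$. Therefore
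\[
\liminf_{m\to\infty}\mathcal R_{m,\delta}(\hat x_m)\ge\E\,\ell\big(\mathcal N(0,V(V+\eta I)^{-1}V)\big).
\]
Letting $\eta\to0$ proves the theorem. \hfill$\square$

\section{Verification of Example~\ref{ex:box}}\label{app:ex}
The polytope is connected, and a small ball of radius $\epsilon$ around any of its points has mass at least $\epsilon^n/C$. This gives Assumption~\ref{as:geo}(a).

For almost every $x^o$, the distance to each vertex $v$ differs from the distance to the affine hull of every other face, including the polytope itself. Indeed, the squared distances are distinct polynomials in $x^o$. Fix such an $x^o$. Let $\varphi$ be smooth away from $x^o$, bounded on the polytope, and such that $\E[\varphi(a)\mid\rho]=0$. We claim that $\varphi(v)=0$ at each vertex $v$.

Take a smooth cutoff $\theta$ with small support that equals one near $\rho(v)=\|v-x^o\|$. Then $\E[\varphi(a)\theta(\rho)e^{\ii s\rho}]=0$ for all $s$. At any other point of the polytope with range $\rho(v)$, the range has a nonzero derivative in some direction parallel to the smallest face containing that point. Repeated integration by parts in that direction produces no boundary terms. A small neighborhood of the point thus contributes $O(s^{-n-1})$ as $s\to\infty$.

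At $v$, the derivatives of $\rho$ along the $n$ edges are nonzero. Integration by parts along these edges gives the contribution
\[
C_v\,\varphi(v)e^{\ii s\rho(v)}s^{-n}+O(s^{-n-1}),\qquad C_v\ne0 .
\]
Adding the contributions with a partition of unity proves the claim.

The choice $\varphi=(b^\top a+c)e^{\ii\xi^\top a}$ gives Assumption~\ref{as:low}(b), since the vertices span $\R^n$ affinely. For Assumption~\ref{as:geo}(b), take $\varphi=b^\top a+c+\beta\rho$. There are at least $n+2$ vertices, so some nonzero $(\alpha_v)$ satisfies $\sum\alpha_v=0$ and $\sum\alpha_vv=0$. The claim yields $\beta\sum\alpha_v\|v-x^o\|=0$. As a function of $x^o$, this sum is analytic away from the vertices and is not differentiable at one of them. It is therefore nonzero almost everywhere. Hence $\beta=0$, and then $b=0$ and $c=0$. \hfill$\square$

\end{document}
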